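\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ts}{\theta_{\ast}}
\begin{document}

\title{A Short Proof of Consistency and Local Asymptotic Normality in Markov Regime-Switching Models with Covariate-Dependent Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the consistency and local asymptotic normality theorems of Pouzo, Psaradakis and Sola for possibly misspecified models with hidden Markov regimes. We condition the complete-data score on the doubly infinite sequence of observations. Uniformly near the pseudo-true parameter, the normalized score then differs from an average of smooth stationary functions by a term of order $1/T$, and the quadratic expansion follows by integration. Neither a law of large numbers for the observed information nor stability of filter derivatives is required. The same representation yields a central limit theorem under misspecification.
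\end{abstract}

\section{Introduction}

In regime-switching models of the kind introduced by \citet{ham}, the dynamics of a time series are selected by an unobserved Markov chain, whose transition probabilities are often allowed to respond to past observations. \citet{pps}, henceforth PPS, developed likelihood theory for such models without assuming correct specification or a uniform lower bound on the transition probabilities. Their main results are consistency of the maximum likelihood (ML) estimator and local asymptotic normality (LAN), which are their Theorems~1 and~3.

In this paper we prove both theorems, the first with fewer assumptions and almost sure convergence, the second with a remainder bound that is uniform in the sample size. The only substantial outside results needed are the ergodic theorems of Birkhoff and Harris. We also derive the asymptotic linear representation in Theorem~4 of PPS. That statement tacitly requires two nondegeneracy conditions, and we show by example that neither can be omitted. Estimation of the sandwich covariance matrix is not treated.

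Most earlier proofs decompose the log-likelihood into one-step predictive terms. \citet{brr98}, \citet{dmr}, \citet{ks}, PPS and \citet{ll} differentiate each term twice. They obtain differences of growing sums of conditional means and covariances, and construct infinite-past approximations separately for the score and the Hessian. \citet{lm} and \citet{dm} work instead with the stability of the filter and its derivatives, as does \citet{cheng} for switching diffusions. Closest to our method are \citet{brr02} and \citet{jensen}, who work with smoothed complete-data derivatives in hidden Markov models. Jensen's proof, too, passes through uniform convergence of the observed information.

That step can be removed. Let $\ell_T$ be the average log-likelihood, and let $\Delta_t(\theta)$ be the model's expectation of the date-$t$ complete-data score given all observations, past and future. One coupling inequality shows that, on a neighborhood $N$ of the pseudo-true parameter,
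\begin{equation}\label{eq:key}
\sup_{\theta\in N}\Big\|\nabla\ell_T(\theta)-T^{-1}\sum_{t=1}^T\Delta_t(\theta)\Big\|=O_P(T^{-1}),
\end{equation}
and that $\Delta_t$ is continuously differentiable. Because (\ref{eq:key}) is uniform in $\theta$, we can integrate it first and then apply Taylor's formula to the stationary average. The sample Hessian does not enter the argument, and no uniform law of large numbers is invoked.

The ingredients are known. The coupling inequality is that of \citet[Lemma~1 and Corollary~1]{dmr}, who credit \citet{dg}; \citet{ll} give a version with time-varying transitions. The differentiation formulas are those of Fisher and of \citet{louis}. Conditioning on a doubly infinite record appears in \citet{chi}, together with parameter derivatives, and in the work of \citet{lcf} on the EM algorithm. For consistency we combine the argument of \citet{wald} with a comparison of initial laws in the spirit of \citet{leroux} and \citet[Lemma~2]{dmr}. Our contribution is the route to LAN through (\ref{eq:key}).

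Section~\ref{sec:model} sets out the model. Sections~\ref{sec:cons} and~\ref{sec:lan} state the results on consistency and on asymptotic distributions. The Appendix contains all proofs.

We write $v_i^j=(v_i,\dots,v_j)$, $\nabla$ for differentiation in $\theta$, $\|\cdot\|$ for the Euclidean norm of a vector or matrix, and $\|\cdot\|_{L^r}$ for the $L^r$ norm under the true law $P$. For a function $F$ on a finite set, $\|F\|_\infty=\max\|F\|$, and $\Pi F$ is its mean under a probability $\Pi$. Assumptions carry the same numbers as in PPS.

\section{Model and Estimation}\label{sec:model}

\subsection{Statistical Model}

The observation $X_t$ lies in $\mathbb X\subseteq\mathbb R^h$ and the hidden regime $S_t$ in a finite set $\mathbb S$. Given the past, $S_t$ is drawn from $Q_\ast(X_{t-1},S_{t-1},\cdot)$. Then $X_t$ is drawn from $P_\ast(X_{t-1},S_t,\cdot)$, which has density $p_\ast$ with respect to a $\sigma$-finite measure. The model replaces $(Q_\ast,p_\ast)$ by $(Q_\theta,p_\theta)$, $\theta\in\Theta\subseteq\mathbb R^d$, and need not contain the truth.

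\begin{assumption}\label{a1}
For some continuous $\underline q:\mathbb X\to(0,1]$, we have $Q(x,s,s')\ge\underline q(x)$ for all $x,s,s'$, whenever $Q=Q_\ast$ or $Q=Q_\theta$ with $\theta\in\Theta$.
\end{assumption}

\begin{assumption}\label{a2}
There are $\lambda,\gamma\in(0,1)$, $b>0$, $R>2b/(1-\gamma)$, a lower semi-continuous $\mathcal U:\mathbb X\to[1,\infty)$ and a probability $\varpi$ such that, with $A=\{\mathcal U\le R\}$ and for every $s$:
(i)~$\int\mathcal U(x')P_\ast(x,s,dx')\le\gamma\,\mathcal U(x)+b1\{x\in A\}$;
(ii)~$A$ is bounded and $\varpi(A)>0$;
(iii)~$P_\ast(x,s,\cdot)\ge\lambda\varpi$ for $x\in A$.
\end{assumption}

\begin{lemma}\label{lem:erg}
Under Assumptions \ref{a1} and \ref{a2}, the chain $(X_t,S_t)$ has a unique invariant law $\nu$. Its stationary version has geometrically decaying strong mixing coefficients $\alpha_k$, and hence is ergodic.
\end{lemma}
\begin{proof}See Appendix \ref{app:mix}.\end{proof}

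From now on $P$ and $E$ refer to this stationary process, indexed by $t\in\mathbb Z$. Set
\[
q_t=\underline q(X_t),\qquad \rho_{i,j}=\prod_{i\le t<j}(1-q_t),
\]
an empty product being one. Since $Eq_0>0$, the ergodic theorem shows that, almost surely, $\rho_{i,j}\to0$ as $i\to-\infty$ or $j\to\infty$.

\subsection{Parameter Estimation}

If $S_0$ is assigned the law $\mu$, the likelihood of $X_1^T$ given $X_0$ is
\begin{equation}\label{eq:lik}
L_T^\mu(\theta)=\sum_{s_0^T}\mu(s_0)\prod_{t=1}^Tf_t^\theta(s_{t-1},s_t),
\qquad f_t^\theta(s,s')=Q_\theta(X_{t-1},s,s')\,p_\theta(X_{t-1},s',X_t).
\end{equation}
Let $\ell_T=T^{-1}\log L_T^{\mu}$ with $\mu=\nu(\cdot\mid X_0)$. An ML estimator is any $\hat\theta_T\in\Theta$ satisfying
\begin{equation}\label{eq:mle}
\ell_T(\hat\theta_T)\ge\sup_{\Theta}\ell_T-\eta_T,\qquad 0\le\eta_T\to0.
\end{equation}

\section{Consistency}\label{sec:cons}

Let $p(X_t\mid X_m^{t-1},\theta)$ be the model's predictive density when $S_m$ is assigned the law $\nu(\cdot\mid X_m)$. As in PPS, put
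\[
p_t(\theta)=\liminf_{m\to-\infty}p(X_t\mid X_m^{t-1},\theta),\qquad
H^\ast(\theta)=E\log\frac{p_0^\ast}{p_0(\theta)},\qquad
\Theta_\ast=\arg\min_\Theta H^\ast,
\]
where $p_t^\ast$ is defined like $p_t(\theta)$ from the true kernels. Any reference to $\Theta_\ast$ presupposes that $H^\ast$ exists, with values in $[0,\infty]$. Let $B(\delta,\theta)$ denote the open $\delta$-ball about $\theta$ in $\Theta$.

\begin{assumption}\label{a3}
$\Theta$ is compact, and $H^\ast$ exists and is lower semi-continuous.
\end{assumption}

\begin{assumption}\label{a4}
(i)~For each $\epsilon>0$ there is $\delta>0$ such that, for all $\theta'\in\Theta$,
\[
E\Big[\sup_{\theta\in B(\delta,\theta')}p_0(\theta)/p_0(\theta')\Big]\le1+\epsilon.
\]
(ii)~Almost surely, $0<p_\theta(X_0,s,X_1)<\infty$ for all $\theta$ and $s$.
\end{assumption}

\begin{remark}[Discussion of Assumption \ref{a4}]
Part (ii) is weaker than its counterpart in PPS, which bounds $\max_sp_\theta/\min_sp_\theta$ uniformly in $\theta$. Their proof also uses a condition on averages involving that bound, their Assumption~5. We do not need it. $\triangle$
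\end{remark}

\begin{theorem}\label{thm:cons}
Under Assumptions \ref{a1}--\ref{a4}, $\operatorname{dist}(\hat\theta_T,\Theta_\ast)\to0$ almost surely.
\end{theorem}
\begin{proof}See Appendix \ref{app:cons}.\end{proof}

This theorem and those of the next section rest on one mixing lemma. Fix $\theta$ and a realization of the data for which all $f_t^\theta$ are positive and finite. A \emph{smoothing law} on $[m,n]$ is a probability of the form
\[
\Pi(s_m^n)\ \propto\ \mu(s_m)\,\chi(s_n)\prod_{t=m+1}^nf_t^\theta(s_{t-1},s_t),
\qquad \mu\ge0,\quad\mu\ne0,\quad\chi>0.
\]
Summing out coordinates at one end changes only the weight at that end. Hence the marginal of a smoothing law on a subinterval is again a smoothing law.

\begin{lemma}\label{lem:mix}
Suppose Assumption \ref{a1} holds. Let $\Pi,\Pi'$ be smoothing laws on $[m,n]$, and let $m\le i\le j\le n$.
\begin{enumerate}
\item[(a)] If $F$ is a function of $s_i^j$, then $\|\Pi F-\Pi'F\|\le2\|F\|_\infty(\rho_{m,i}+\rho_{j,n})$. The term $\rho_{m,i}$ may be dropped if the two laws share $\mu$, and $\rho_{j,n}$ if they share $\chi$.
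\item[(b)] If $F_1$ and $F_2$ are vector functions of $s_m^i$ and $s_j^n$ respectively, then
$\|\Cov_\Pi(F_1,F_2)\|\le2\|F_1\|_\infty\|F_2\|_\infty\,\rho_{i,j}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:mix}.\end{proof}

Write $\Pi_{m,n}$ for a smoothing law with $\chi\equiv1$. It is the model's conditional law of $S_m^n$ given $X_m^n$. Applying part (a) to marginals of laws on larger intervals gives the Cauchy criterion for the limits
\[
\Pi_{-\infty,n}F=\lim_{m\to-\infty}\Pi_{m,n}F,\qquad
\Pi_\infty F=\lim_{m\to-\infty,\ n\to\infty}\Pi_{m,n}F.
\]
So these limits exist, do not depend on the choices of $\mu$, and satisfy
\begin{equation}\label{eq:limit}
\|\Pi_{m,n}F-\Pi_\infty F\|\le2\|F\|_\infty(\rho_{m,i}+\rho_{j,n})\qquad\text{for }F=F(s_i^j).
\end{equation}
The factors $\rho$ involve neither $\theta$ nor $\mu$.

\begin{remark}
Theorem~2 of PPS asserts forgetting under the weaker condition $Q_\theta(x,s,\cdot)\ge\underline q(x)\varrho(x,\cdot)$, with $\varrho$ an arbitrary probability kernel. The main theorems do not need this extension, and it fails in general. Let $\mathbb S=\{0,1,2\}$ and $X_t=1\{S_t=0\}$. Let the chain move uniformly from $0$, and from $s\ne0$ let it move to $0$ with probability $1/3$ and otherwise stay put. The condition holds with $\underline q=1/3$ and $\varrho$ the point mass at $0$, yet the initial regime persists through any run of zeros of $X$. $\triangle$
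\end{remark}

\section{Asymptotic Distribution Theory}\label{sec:lan}

The expansion of the likelihood requires three further assumptions.

\setcounter{assumption}{5}
\begin{assumption}\label{a6}
(i)~$\Theta_\ast=\{\ts\}\subset\operatorname{int}\Theta$. (ii)~Almost surely, $p_\theta(X_0,s,X_1)$ and $Q_\theta(X_0,s,s')$ are twice continuously differentiable in $\theta$ for all $s,s'$.
\end{assumption}

\begin{assumption}\label{a7}
There are $\delta>0$ and $a\ge1$ such that each of the functions $\phi(\theta)=\log p_\theta(X_0,s,X_1)$ and $\phi(\theta)=\log Q_\theta(X_0,s,s')$ is almost surely defined on $B(\delta,\ts)$, with
$E\sup_{B(\delta,\ts)}\|\nabla^k\phi\|^{2a}<\infty$ for $k=1,2$.
\end{assumption}

\begin{assumption}\label{a8}
For the same $a$ and some $\kappa\in(0,2/3)$, $\sum_{n\ge1}\|\rho_{0,n}\|_{L^{2a/(a-1)}}^{\kappa}<\infty$. For $a=1$ the norm is that of $L^\infty$.
\end{assumption}

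\begin{remark}[Discussion of Assumption \ref{a8}]
PPS print the exponent as $2a/(1-a)$, but their proof uses the H\"older exponent written here. We need only the weaker version with $\kappa=1$.

For $a>1$ the sign is immaterial, because the assumption follows from Lemma~\ref{lem:erg} (compare Section SM.4 of PPS). Retain $k=\lfloor\sqrt n\rfloor$ factors of $\rho_{0,n}$, spaced $k$ apart. The covariance inequality for bounded mixing variables gives $E\rho_{0,n}\le(1-Eq_0)^k+4k\alpha_k$. Thus $\|\rho_{0,n}\|_{L^r}\le(E\rho_{0,n})^{1/r}$ decays faster than any power of $n$ for $1\le r<\infty$. $\triangle$
\end{remark}

Fix a closed ball $K$ about $0$, of positive radius, such that $N=\ts+K$ lies in $B(\delta,\ts)\cap\operatorname{int}\Theta$. For $\theta\in N$, define the complete-data score and its two-sided conditional mean by
\[
g_t=\nabla\log f_t^\theta(s_{t-1},s_t),\qquad \Delta_t(\theta)=\Pi_\infty g_t,
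\]
where $\Pi_\infty$ is computed at the same $\theta$.

\begin{theorem}\label{thm:lan}
Suppose Assumptions \ref{a1}, \ref{a2} and \ref{a6}--\ref{a8} hold. Then $(\Delta_t(\ts))_t$ is stationary, ergodic, centered and square integrable, and $J=\nabla^2H^\ast(\ts)$ exists and is positive semidefinite. There are negative definite matrices $\xi_t$, with averages tending to $-J$, such that for $v\in K$,\footnote{PPS start their sums at $t=0$. The extra term is absorbed by the errors.}
\begin{align*}
\ell_T(\ts+v)-\ell_T(\ts)={}&v^\intercal\Big(T^{-1}\sum_{t=1}^T\Delta_t(\ts)+o_P(T^{-1/2})\Big)\\
&+\tfrac12v^\intercal\Big(T^{-1}\sum_{t=1}^T\xi_t+o_P(1)\Big)v+R_T(v).
\end{align*}
The $o_P$ terms are uniform in $v$, and for every $\epsilon>0$,
\[
\lim_{r\to0}\ \sup_{T\ge1}P\Big(\sup_{0<\|v\|\le r}\|v\|^{-2}|R_T(v)|\ge\epsilon\Big)=0.
\]
If $J$ is nonsingular, one may take $\xi_t=-J$.
\end{theorem}
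\begin{proof}See Appendix \ref{app:lan}.\end{proof}

\begin{theorem}\label{thm:lin}
Suppose Assumptions \ref{a1}--\ref{a4} and \ref{a6}--\ref{a8} hold, $\eta_T=o(T^{-1})$, and $J$ is nonsingular. Then
\[
\sqrt T(\hat\theta_T-\ts)=\{J+o_P(1)\}^{-1}\,T^{-1/2}\sum_{t=1}^T\Delta_t(\ts)+o_P(1).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:lan}.\end{proof}

Let $\Sigma_T$ be the variance of $T^{-1/2}\sum_{t=1}^T\Delta_t(\ts)$. If $\liminf_T\tr\Sigma_T>0$, dividing by $(\tr\Sigma_T)^{1/2}$ preserves the $o_P(1)$ error and gives the form stated in Theorem~4 of PPS. They list neither this condition nor nonsingularity as a hypothesis, but their statement can fail without either one. In particular, negative definiteness of each $\xi_t$ does not make the limit $-J$ nonsingular.

\begin{example}
Take two regimes with all transition probabilities $1/2$, densities that do not depend on the regime, and i.i.d.\ standard normal data. Both models below satisfy all the assumptions of PPS, with $\ts=0$.

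(a) Model $X_t\in\mathbb R^2$ as $\mathcal N((\theta_1,\theta_2^3)^\intercal,I)$, with $\Theta=[-1,1]^2$. Then $J=\operatorname{diag}(1,0)$ and $\tr\Sigma_T=1$. The estimator of $\theta_2$ is the cube root of a sample mean. It has exact order $T^{-1/6}$, so the representation fails.

(b) Model $X_t\in\mathbb R$ as $\mathcal N(X_{t-1}+\theta,1)$, with $\Theta=[-1,1]$. Then $J=1$, $\Delta_t(0)=X_t-X_{t-1}$ and $\Sigma_T=2/T$. The estimator $(X_T-X_0)/T+T^{-3/4}$, projected on $\Theta$, satisfies (\ref{eq:mle}) with $\eta_T=T^{-3/2}$. After division by $\Sigma_T^{1/2}$, the left side of the representation diverges while the score term remains tight. $\triangle$
\end{example}

The next proposition is not used in proving the theorems. It shows that nothing is lost by letting the errors depend on $v$, or by using a two-sided score where PPS use a predictive one.

\begin{proposition}\label{prop}
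Suppose the assumptions of Theorem \ref{thm:lan} hold.
\begin{enumerate}
\item[(a)] $E\sup_N\|\nabla^2\ell_T-T^{-1}\sum_{t=1}^T\nabla\Delta_t\|\to0$, and the $o_P$ terms in Theorem~\ref{thm:lan} can be chosen not to depend on $v$.
\item[(b)] The predictive score $D_t=\lim_{m\to-\infty}\nabla\log p(X_t\mid X_m^{t-1},\ts)$ exists and equals $\Delta_t(\ts)+W_t-W_{t-1}$, with $(W_t)_t$ stationary and square integrable. Hence Theorems \ref{thm:lan} and \ref{thm:lin} also hold with $D_t$ in place of $\Delta_t(\ts)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{app:comp}.\end{proof}

Under misspecification, PPS obtain a normal limit only when the predictive density depends on finitely many lags. Inequality (\ref{eq:limit}) removes that restriction.

\begin{corollary}\label{cor}
If the assumptions of Theorem \ref{thm:lin} hold with $a>1$, then $\Sigma=\lim_T\Sigma_T$ exists and
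$\sqrt T(\hat\theta_T-\ts)\Rightarrow\mathcal N(0,J^{-1}\Sigma J^{-1})$.
\end{corollary}
\begin{proof}See Appendix \ref{app:comp}.\end{proof}

\appendix
\section{Appendix: Proofs}

\subsection{Consistency}\label{app:cons}

We compare whole likelihoods, so that only the first transition matters.

\begin{lemma}\label{lem:init}
Suppose Assumptions \ref{a1} and \ref{a2} hold. Almost surely, for every $T$ and every $\theta$ at which all $f_t^\theta$ are positive and finite,
\[
\Big|T\ell_T(\theta)-\sum_{t=1}^T\log p_t(\theta)\Big|\le\log(1/q_0).
\]
\end{lemma}

\begin{proof}
The law $\mu$ enters (\ref{eq:lik}) only through $\sum_{s_0}\mu(s_0)Q_\theta(X_0,s_0,s_1)$, which lies in $[q_0,1]$. So changing $\mu$ changes $\log L_T^\mu$ by at most $\log(1/q_0)$. For $m<0$, the product $\prod_{t=1}^Tp(X_t\mid X_m^{t-1},\theta)$ equals $L_T^\mu(\theta)$, with $\mu$ the law of $s_0$ under $\Pi_{m,0}$. Its factors are $\Pi_{m,t-1}[\sum_{s}f_t^\theta(s_{t-1},s)]$, and by Lemma~\ref{lem:mix}(a) they converge to positive finite limits as $m\to-\infty$. These limits are the $p_t(\theta)$.
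\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
If $H^\ast\equiv\infty$, then $\Theta_\ast=\Theta$ and there is nothing to prove. Otherwise fix $\ts\in\Theta_\ast$ and $\epsilon>0$. The set $\Theta_\epsilon=\{\theta\in\Theta:\operatorname{dist}(\theta,\Theta_\ast)\ge\epsilon\}$ is compact, so lower semi-continuity gives $c>0$ with $H^\ast\ge H^\ast(\ts)+2c$ on it. Choose $\delta$ from Assumption~\ref{a4}(i) with tolerance $c$, and cover $\Theta_\epsilon$ by finitely many balls $B_k=B(\delta,\theta_k)$ with $\theta_k\in\Theta_\epsilon$. Put
\[
Y_{k,t}=\sup_{\theta\in B_k}\log\frac{p_t(\theta)}{p_t(\ts)}
=\log\sup_{\theta\in B_k}\frac{p_t(\theta)}{p_t(\theta_k)}+\log\frac{p_t^\ast}{p_t(\ts)}-\log\frac{p_t^\ast}{p_t(\theta_k)}.
\]
Since $\log x\le x-1$, the positive part of $Y_{k,t}$ is integrable and
$EY_{k,t}\le c+H^\ast(\ts)-H^\ast(\theta_k)\le-c$. Lemma~\ref{lem:init} and the ergodic theorem give, almost surely,
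\[
\limsup_T\ \sup_{\theta\in\Theta_\epsilon}\{\ell_T(\theta)-\ell_T(\ts)\}\le\max_k\,\lim_T T^{-1}\sum_{t=1}^TY_{k,t}\le-c.
\]
By (\ref{eq:mle}), $\hat\theta_T\notin\Theta_\epsilon$ for all large $T$.
\end{proof}

\subsection{Mixing Results}\label{app:mix}

\begin{proof}[Proof of Lemma \ref{lem:erg}]
We use Harris' theorem in the form of \citet[Theorems 1.2 and 3.2]{hm}. Suppose a Markov kernel $M$ satisfies $MV\le\gamma_0V+b_0$, with $V\ge0$ and $\gamma_0\in(0,1)$. Suppose also that $M(z,\cdot)$ dominates a fixed nonzero measure for all $z\in\{V\le R\}$, where $R>2b_0/(1-\gamma_0)$. Then $M$ has a unique invariant law $\nu$, $V$ is $\nu$-integrable, and $\|M^n(z,\cdot)-\nu\|_{\rm TV}\le Cr^n(1+V(z))$ for some $C<\infty$ and $r<1$.

Take for $M$ the two-step kernel of $(X_t,S_t)$, with $V=\mathcal U$, $\gamma_0=\gamma^2$ and $b_0=(1+\gamma)b$. From any point of $A\times\mathbb S$, it gives a set $B\times\{s\}$ probability at least $\lambda^2\varpi(B)\int_A\underline q\,d\varpi$, and the integral is positive. So the theorem applies. By uniqueness, $\nu$ is also invariant for the one-step kernel. Integrating the total variation bound against $\nu$ gives $\alpha_{2n}=O(r^n)$.
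\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
Summing out $s_{t+2},\dots,s_n$ shows that $(s_t)$ is a Markov chain under $\Pi$. Its transition from $s_t=s$ to $s_{t+1}=s'$ has the form
\[
\frac{Q_\theta(X_t,s,s')\,w_t(s')}{\sum_{z}Q_\theta(X_t,s,z)\,w_t(z)}\ \ge\ q_t\,w_t(s'),
\]
where $w_t$ is a probability vector that does not depend on $s$ or $\mu$. The inequality holds because $q_t\le Q_\theta\le1$. Two copies of the chain can therefore be made to merge at this step with probability at least $q_t$, whatever their states, and to stay together afterwards. Let $\phi(s)$ be the mean of $F_2(s_j^n)$ for the chain started from $s$ at time $i$. The coupling gives
\begin{equation}\label{eq:couple}
\|\phi(s)-\phi(s')\|\le2\|F_2\|_\infty\,\rho_{i,j}.
\end{equation}
Since $\Cov_\Pi(F_1,F_2)=\Pi[F_1(\phi(s_i)-\Pi F_2)^\intercal]$ and $\Pi F_2$ is an average of values of $\phi$, part (b) follows.

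Changing $\mu$ changes only the law of $s_m$. By (\ref{eq:couple}) with $(m,i)$ in place of $(i,j)$, this moves $\Pi F$ by at most $2\|F\|_\infty\rho_{m,i}$. In reversed time, the transition from $s_{t+1}=s'$ to $s_t=s$ is proportional to $\tilde w_t(s)Q_\theta(X_t,s,s')$, for a probability vector $\tilde w_t$ that does not depend on $s'$ or $\chi$. It is therefore at least $q_t\tilde w_t(s)$. By the same coupling, changing $\chi$ moves $\Pi F$ by at most $2\|F\|_\infty\rho_{j,n}$. This proves (a).
\end{proof}

\subsection{Asymptotic Distribution Theory}\label{app:lan}

Put $\bar\Delta_T=T^{-1}\sum_{t=1}^T\Delta_t$ and $e_T=\nabla\ell_T-\bar\Delta_T$, and let
\[
G_t=\sup_{\theta\in N}\big(\|g_t\|_\infty+\|\nabla g_t\|_\infty\big),\qquad
c_k=\|G_0\|_{L^{2a}}\,\|\rho_{0,k}\|_{L^{2a/(a-1)}}.
\]
By H\"older's inequality, stationarity, and Assumptions \ref{a7} and \ref{a8},
\begin{equation}\label{eq:holder}
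\|G_t\,\rho_{i,i+k}\|_{L^2}\le c_k\quad\text{for all }t,i\in\mathbb Z,\ k\ge0,\qquad\text{and}\qquad\sum_{k\ge0}c_k<\infty.
\end{equation}

\begin{lemma}\label{lem:score}
Under the assumptions of Theorem \ref{thm:lan}, $(\Delta_t)_t$ is stationary and ergodic with $\|\Delta_t\|\le G_t$, and:
\begin{enumerate}
\item[(a)] $\big\|\sup_N\|e_T\|\big\|_{L^2}\le4T^{-1}\sum_{k\ge0}c_k$;
\item[(b)] $\Delta_0$ is almost surely continuously differentiable on $N$, and $E\sup_N\|\nabla\Delta_0\|<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claims hold because $\Delta_t$ is a fixed measurable function of the shifted data and is an average of values of $g_t$. With $\mu$ held fixed as $\theta$ varies, differentiation of finite sums gives, for $m<0\le n$,
\begin{equation}\label{eq:fisher}
T\nabla\ell_T=\sum_{t=1}^T\Pi_{0,T}\,g_t,\qquad
\nabla(\Pi_{m,n}g_0)=\Pi_{m,n}\nabla g_0+\sum_{u=m+1}^n\Cov_{\Pi_{m,n}}(g_0,g_u).
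\end{equation}

(a) The first identity and (\ref{eq:limit}) give $T\sup_N\|e_T\|\le2\sum_{t=1}^TG_t(\rho_{0,t-1}+\rho_{t,T})$. Now apply (\ref{eq:holder}).

(b) The $u$th covariance in (\ref{eq:fisher}) is bounded by $2G_0G_u\rho_{0,u-1}\rho_{u,-1}$. This is trivial for $u=0$, and for $u\ne0$ it is Lemma~\ref{lem:mix}(b), at least one of the two products being empty. By the Cauchy--Schwarz inequality and (\ref{eq:holder}), the bound has mean at most $2c_0c_{|u|-1}$ for $u\ne0$. Hence
\[
\Gamma=G_0+2\sum_{u\in\mathbb Z}G_0G_u\,\rho_{0,u-1}\,\rho_{u,-1}
\]
is integrable. Now let $m\to-\infty$ and $n\to\infty$. By (\ref{eq:limit}), applied to $\nabla g_0$, $g_0$, $g_u$ and $g_0g_u^\intercal$, each term on the right of the second identity converges uniformly in $\theta\in N$ and in $\mu$. The terms are dominated by those of the convergent series $\Gamma$, so their sum converges uniformly too. Thus $\Pi_{m,n}g_0$ and its continuous derivative both converge uniformly on $N$. The limit $\Delta_0$ is therefore continuously differentiable, with $\|\nabla\Delta_0\|\le\Gamma$.
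\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lan}]
Define $J=-E\nabla\Delta_0(\ts)$ and
\[
\omega_T(r)=\sup_{v\in K,\ \|v\|\le r}\|\nabla\bar\Delta_T(\ts+v)-\nabla\bar\Delta_T(\ts)\|.
\]
By Lemma~\ref{lem:score}(b), the ergodic theorem, stationarity and dominated convergence,
\begin{equation}\label{eq:mod}
\nabla\bar\Delta_T(\ts)\to-J\ \text{ a.s.},\qquad \sup_TE\,\omega_T(r)\le E\,\omega_1(r)\to0\ \text{ as }r\to0.
\end{equation}
Integrate $\nabla\ell_T=\bar\Delta_T+e_T$ along a segment, and then expand $\bar\Delta_T$ to first order. By Lemma~\ref{lem:score}(a), uniformly in $v\in K$,
\begin{align}
\ell_T(\ts+v)-\ell_T(\ts)&=v^\intercal\Big(\int_0^1\bar\Delta_T(\ts+wv)\,dw+O_P(T^{-1})\Big)\label{eq:int}\\
&=v^\intercal\big(\bar\Delta_T(\ts)+O_P(T^{-1})\big)+\tfrac12v^\intercal\nabla\bar\Delta_T(\ts)\,v+R_T(v),\notag
\end{align}
where $|R_T(v)|\le\|v\|^2\omega_T(\|v\|)$. By (\ref{eq:mod}) and Markov's inequality, this is the stated expansion for any sequence $\xi_t$ whose averages tend to $-J$.

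It remains to identify $J$ and the mean of the score. Let $T\to\infty$ in (\ref{eq:int}). Lemma~\ref{lem:init} and the ergodic theorem give
\[
H^\ast(\ts)-H^\ast(\ts+v)=\int_0^1v^\intercal E\Delta_0(\ts+wv)\,dw.
\]
So $H^\ast$ is finite on $N$, and the same argument applies to every segment in $N$. By Lemma~\ref{lem:score}(b), it follows that $\nabla H^\ast=-E\Delta_0$ and $\nabla^2H^\ast=-E\nabla\Delta_0$ inside $N$. Since $\ts$ is an interior minimizer, $E\Delta_0(\ts)=0$ and $J=\nabla^2H^\ast(\ts)$ is positive semidefinite. Take $\xi_t=-J$ if $J$ is nonsingular, and $\xi_t=-J-(t+1)^{-1}I$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Choose positive $r_T=o(T^{-1/2})$ with $\eta_T\le r_T^2$. By Theorem~\ref{thm:cons}, the ball of radius $r_T$ about $\hat\theta_T$ lies in $N$ with probability tending to one. A step of length $r_T$ from $\hat\theta_T$ in the direction of $\bar\Delta_T(\hat\theta_T)$ then raises $\ell_T$ by at least
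\[
r_T\Big(\|\bar\Delta_T(\hat\theta_T)\|-r_T\sup_N\|\nabla\bar\Delta_T\|-\sup_N\|e_T\|\Big).
\]
By (\ref{eq:mle}) the increase is at most $r_T^2$. The two suprema are $O_P(1)$ and $O_P(T^{-1})$ by Lemma~\ref{lem:score}, so $\bar\Delta_T(\hat\theta_T)=o_P(T^{-1/2})$. On the other hand, (\ref{eq:mod}) and consistency give
\[
\bar\Delta_T(\hat\theta_T)=\bar\Delta_T(\ts)-\{J+o_P(1)\}(\hat\theta_T-\ts).
\]
Solving for $\hat\theta_T-\ts$ completes the proof.
\end{proof}

\subsection{Complementary Results}\label{app:comp}

\begin{proof}[Proof of Proposition \ref{prop}]
(a) Let $\varepsilon_k$ be the supremum of $\|\nabla(\Pi_{m,n}g_0)-\nabla\Delta_0\|$ over $\theta\in N$, all $\mu$, $m<-k$ and $n\ge k$. The proof of Lemma~\ref{lem:score}(b) shows that $\varepsilon_k\to0$ almost surely and $\varepsilon_k\le2\Gamma$. By (\ref{eq:fisher}), stationarity and dominated convergence,
\[
E\sup_N\|\nabla e_T\|\le T^{-1}\sum_{t=1}^TE\,\varepsilon_{\min(t-1,\,T-t)}\to0.
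\]
The error in (\ref{eq:int}) is
\[
v^\intercal\int_0^1e_T(\ts+wv)\,dw=v^\intercal e_T(\ts)+\tfrac12v^\intercal\nabla e_T(\ts)\,v+R_T'(v).
\]
Here $|R_T'(v)|\le\|v\|^2\omega_T'(\|v\|)$, with $\omega_T'$ defined like $\omega_T$ from $e_T$. The mean $E\omega_T'(r)$ tends to zero as $r\to0$ for each $T$, and as $T\to\infty$ uniformly in $r$. Hence $\sup_TE\omega'_T(r)\to0$ as $r\to0$, and $R_T'$ can be added to $R_T$. The other errors, $e_T(\ts)=O_P(T^{-1})$ and $\nabla e_T(\ts)=o_P(1)$, do not involve $v$.

(b) Work at $\ts$. The first identity in (\ref{eq:fisher}), applied on $[m,t]$ and $[m,t-1]$, gives
\[
\nabla\log p(X_t\mid X_m^{t-1},\ts)=\Pi_{m,t}\,g_t+\sum_{m<u<t}(\Pi_{m,t}-\Pi_{m,t-1})g_u.
\]
By Lemma~\ref{lem:mix}(a) the $u$th summand is at most $2G_u\rho_{u,t-1}$ in norm. These bounds are almost surely summable by (\ref{eq:holder}), so we may let $m\to-\infty$ term by term. The result is $D_t=\Delta_t+W_t-W_{t-1}$, where
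\[
W_t=\sum_{u\le t}(\Pi_{-\infty,t}\,g_u-\Delta_u).
\]
By (\ref{eq:limit}) the terms of $W_t$ are bounded by $2G_u\rho_{u,t}$, so $W_t\in L^2$. Thus $\sum_{t=1}^T(D_t-\Delta_t)=W_T-W_0$ is bounded in $L^2$ and is absorbed by the error terms.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We use the following case of \citet[Theorem 18.6.2]{il}. Let $Y_t$ be a fixed, centered, real function of the $t$th shift of a stationary strongly mixing sequence $X$. Suppose that, for some $\epsilon>0$,
\[
E|Y_0|^{2+\epsilon}<\infty,\qquad\sum_k\alpha_k^{\epsilon/(2+\epsilon)}<\infty,\qquad
\sum_k\big\|Y_0-E[Y_0\mid X_{-k}^k]\big\|_{L^2}<\infty.
\]
Then the variance of $T^{-1/2}\sum_{t=1}^TY_t$ tends to a finite $\sigma^2\ge0$, and $T^{-1/2}\sum_{t=1}^TY_t\Rightarrow\mathcal N(0,\sigma^2)$.

Every linear combination of the coordinates of $\Delta_t(\ts)$ meets these conditions. It is centered by Theorem~\ref{thm:lan} and lies in $L^{2a}$, and $\alpha_k$ decays geometrically. With $\mu$ uniform, $\Pi_{-k,k}g_0$ is a function of $X_{-k}^k$, and by (\ref{eq:limit}) and (\ref{eq:holder}) it lies within $2(c_{k-1}+c_k)$ of $\Delta_0(\ts)$ in $L^2$. The conditional expectation is at least as close. The Cram\'er--Wold device and Theorem~\ref{thm:lin} give the result.
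\end{proof}

\end{document}
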